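# Near-Optimal Rewiring of Linear Networks by Switching the Polarity of Spike Timing-Dependent Plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kozloski and Cecchi proposed that the polarity of Spike Timing-Dependent Plasticity (STDP) is a local switch for global network topology. We determine how far this proposal can be taken in their linear model. The model is an all-to-all network of $N\ge3$ neurons driven by white noise, with slow learning. We assume that the symmetric part of the connectivity has all eigenvalues below the leak rate.

If all synapses share one switch, the network moves along a single curve. If they are divided in any way between two switches, the summed weight of each reciprocal pair under a common switch is conserved, and generically nothing else is.

Our main result concerns a second switch that governs only the two synapses between one pair of neurons. For generic pair sums, any non-symmetric network can then be turned exactly into any other with the same sums in at most $\binom N2+12$ episodes of constant polarity. The two switches need to disagree only for an arbitrarily short total time. Almost every target requires at least $\binom N2$ episodes, even if every synapse has its own switch. The construction does not bound the total duration or the timing precision needed.

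## I. Introduction

Standard STDP strengthens a synapse when the presynaptic neuron fires first and weakens it in the opposite order [1]. This polarity is not fixed, and neuromodulators can change it [2]. A modulator, however, carries very little information compared with the circuit on which it acts. It is therefore unclear how much of the wiring it could specify.

Abbott and Nelson noted that standard STDP opposes reciprocal connections [3]. Kozloski and Cecchi extended this idea to longer loops, using a linear network and simulations of spiking neurons [4]. In their simulations, reversing the polarity restored the lost loops. They concluded that a local change of polarity could regulate topology throughout a network.

Later theories derived the structures favored by a fixed rule from pairwise interactions [5], two-synapse motifs [6] and higher-order motifs [7]. The closest work on steering plasticity toward a chosen outcome uses structured stimulation [8, 9]. In particular, Borra, Cocco and Monasson treat the design of spatio-temporal stimuli as a control problem [9].

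We ask what can be done when the input remains uncorrelated noise and only the polarity is controlled. Reverse STDP brings a network close to symmetry. There its asymmetry splits into $\binom N2$ modes, which standard STDP regrows at different rates. A brief reversal at one pair of neurons perturbs all these modes, in proportions that depend on when it occurs. The onset and length of each reversal are two adjustable numbers. We show that Gaussian quadrature allows all of these numbers to be used, so that about one episode per mode is enough.

This paper gives that construction and a lower bound that it meets to within twelve episodes. It also identifies the conserved quantities for every division of the synapses into two zones.

General control theory does not supply these results. Generic pairs of vector fields are controllable [10], but the STDP fields are special. Moreover, the number of switches that a controllable system needs can far exceed its dimension [11]. We borrow the separation of modes by Lie brackets from Jurdjevic and Kupka [12], and the amplification of small interventions by an instability from work on targeting in chaotic systems [13].

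## II. Results

### A. STDP with two polarity switches

Let $A$ be a real $N\times N$ matrix with zero diagonal, where $A_{ij}$ is the weight from neuron $j$ to neuron $i$. Activity obeys $\dot x=-Mx+\xi$, with $M=I-A$ and unit white noise $\xi$. Write
$$A=B+J,\qquad B=B^T,\qquad J=-J^T,\qquad d=\binom N2,\qquad |J|^2=\sum_{i<j}J_{ij}^2 .$$
We consider only *admissible* networks, those in which every eigenvalue of $B$ is below 1. They are stable and form a convex open set.

Fix the STDP time constant $\tau\in(0,\infty)$ and put $s=1/\tau$. For slow learning, the window $\operatorname{sgn}(t)e^{-s|t|}$ produces the drift
$$F(A)=(sI+M)^{-1}C-C(sI+M^T)^{-1},\qquad MC+CM^T=I. \tag{1}$$
Up to a positive factor, this is the update derived in [4]. It is antisymmetric.

A *zone* $Z$ is a nonempty proper subset of the synapses. Two switches $u,u'\in\{+1,-1\}$ set the polarity outside and inside it:
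$$\dot A_{ij}=uF_{ij}(A)\quad\text{outside }Z,\qquad \dot A_{ij}=u'F_{ij}(A)\quad\text{inside }Z. \tag{2}$$
An *episode* is a time interval on which the switches are constant, and a *protocol* is a finite sequence of episodes. The *exposures* of a protocol are $\int u\,dt$ and $\int u'\,dt$. They measure the excess of standard over reverse STDP in the two regions.

A pair of neurons is *split* if exactly one of its two synapses lies in $Z$, and *intact* otherwise. For an intact pair, $A_{ij}+A_{ji}=2B_{ij}$ is conserved. Fixing these sums defines a *sheet* of admissible networks. With $m$ split pairs, a sheet has dimension $d+m$.

Appendix A.2 constructs a nonzero polynomial $Q(B)$, depending on $N$, $\tau$ and $Z$. We call $B$ *regular* if $Q(B)\ne0$. A sheet is regular if it contains a network with regular $B$. Thus almost every $B$, and almost every sheet, is regular.

### B. Two switches generically conserve only the pair sums

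**Theorem 1.** *For every zone, each regular sheet contains a closed set $Y$ of codimension at least two with the following property. Let $U$ be a connected open subset of the sheet, and let $A,A'\in U\setminus Y$. For any prescribed real values of the two exposures, some protocol with those exposures leads from $A$ exactly to $A'$ without leaving $U$. If no pair is split, $Y$ consists of the symmetric network alone.*

We may take $U$ to be the networks with $0<A_{ij}<w_{\max}$. The synapses then stay excitatory and never reach their bounds.

If every pair is split, as when $Z$ contains all synapses from lower-numbered to higher-numbered neurons, there is only one sheet. Two switches then lead from almost any admissible network to almost any other.

The theorem also limits any law relating polarity to loops. Suppose no pair is split and $B$ is regular with positive off-diagonal entries. We can prescribe a direction for every pair and make the opposite synapse arbitrarily weak. The graph of weights above a small threshold, used in [4] to count functional loops, can therefore be any tournament. For odd $N$, it can pass from having no loops to having $(N^3-N)/24$ three-loops, the maximum for a tournament. This can happen while every synapse receives an arbitrarily large net exposure to *standard* STDP.

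### C. A switch at one pair of neurons rewires the whole network

Now let $Z$ consist of the two synapses between neurons 1 and 2. No pair is split, so $B$ is conserved.

**Theorem 2.** *For this zone, let $B$ be admissible and regular, let $J,J'\neq0$, and let $\delta>0$. Some protocol with at most $d+12$ episodes leads from $B+J$ exactly to $B+J'$. In this protocol:*

- *the outer switch $u$ changes sign five times;*
- *the two switches disagree for a total time less than $\delta$;*
- *the asymmetry satisfies $|J(t)|\le\max(|J|,|J'|)$ throughout.*

Call $B$ *weakly coupled* if its off-diagonal entries lie in $[\beta,2\beta]$ for some $0<\beta\le\beta_0(N,\tau)$, where $\beta_0$ is defined in Appendix A.1. If $B$ is weakly coupled and the two end networks have positive weights, the protocol of Theorem 2 keeps all weights positive.

### D. Lower bounds on switches, episodes and time

**Theorem 3.**

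*(a) If all synapses share one switch, the final network depends only on the initial network and the exposure. For a non-symmetric initial network, the two-loop weight $\operatorname{tr}A^2$ is a strictly decreasing function of the exposure.*

*(b) Suppose every synapse has its own switch. Fix the initial network and a symmetric matrix $B$. The matrices $J'$ for which $B+J'$ is reachable in fewer than $d$ episodes form a set of measure zero.*

*(c) Suppose no pair is split and the initial weights are nonnegative. Let $\beta\le B_{ij}\le2\beta$ for $i\ne j$, with $\beta>0$, and let $\lambda_{\max}(B)\le1-\gamma$, with $\gamma>0$. Say that a protocol writes an orientation of the pairs if each chosen synapse ends at least three times as strong as its reverse. If each of the $2^d$ orientations can be written with at most $k$ episodes in time at most $T$, then*
$$k\,(5+4T/\gamma^3)\ge0.45\,d .$$

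*(d) Suppose no pair is split, $B$ is weakly coupled, $u\equiv+1$, and the weights remain nonnegative. Outside the zone, a synapse that is at least three times as strong as its reverse remains so.*

Part (a) shows that two switches are necessary. Part (b) shows that Theorem 2 is optimal to within twelve episodes. Part (c) gives a lower bound when only the orientations are prescribed. Part (d) shows that a local switch alone is insufficient in weakly coupled networks, and that the outer synapses must be reversed at some time.

## III. Discussion

In the linear model, the proposal of Kozloski and Cecchi holds in a much stronger form than the regulation of loops. For generic pair sums, a switch at one pair of neurons, together with five changes of the outer polarity, specifies all $\binom N2$ weight differences. For almost every target, giving each synapse its own switch could save at most twelve episodes.

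The same results restrict what can be inferred from polarity. With one switch, net exposure determines the outcome. With two switches on a regular sheet, the exposures place no constraint on the outcome outside the exceptional set $Y$. A prediction about loops in such tissue must therefore use the order in which the zones were modulated.

These statements concern the averaged dynamics of an all-to-all linear network. The protocols depend on the initial weights. Those of Theorem 2 pass close to a symmetric network, where fluctuations at a finite learning rate would matter. Exactly uniform $B$ is not regular, although it is a limit of regular matrices. We have not treated sparse or spiking networks, and the least duration and timing precision needed for rewiring remain open.

## IV. Methods

Let $\Lambda$ be the space of real antisymmetric matrices, with inner product $\langle X,X'\rangle=\frac12\operatorname{tr}X^TX'$. The entrywise product is denoted by $\circ$. Besides Brouwer's fixed point theorem, we use the following published results.

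1. **Chow–Rashevskii theorem** [14]. Suppose some smooth vector fields and their iterated brackets span the tangent space at every point of a connected manifold. Then any two points are joined by finitely many forward or backward flow segments of those fields.

2. **Gaussian quadrature for exponentials** [15, Chs. I–II]. A nonzero combination of $k$ distinct real exponentials has at most $k-1$ real zeros, counted with multiplicity. Given $2n$ distinct real exponentials and a finite positive measure $\nu$ with infinite support in $[0,h]$, there are nodes $0<\theta_1<\dots<\theta_n<h$ and weights $\alpha_k>0$ such that $\int f\,d\nu=\sum_k\alpha_kf(\theta_k)$ for each of these exponentials.

3. **Specialization** [16]. Suppose a monic polynomial over a real polynomial ring remains separable when some variables are set to zero. Then the Galois group of the specialized polynomial embeds, as a permutation group, in that of the original.

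4. **Prescribed spectra** [17]. Any $N$ real numbers with zero sum form the spectrum of a real symmetric matrix with zero diagonal.

5. **Semialgebraic dimension** [18]. A semialgebraic set whose projection has dimension at most $k$ and whose fibers have dimension at most $l$ has dimension at most $k+l$. A closed semialgebraic set of codimension at least two does not disconnect a connected open set.

## Appendix A: Supplementary Information

### A.1. The drift near a symmetric network

The cross-spectrum of the activity is the positive definite Hermitian matrix
$$P(\omega)=(M+i\omega)^{-1}(M^T-i\omega)^{-1}.$$
Fourier transforming the window, as in [6, 7], gives
$$F=\frac1{2\pi}\int_{\mathbb R}\frac{i\omega}{s^2+\omega^2}\,(P-\bar P)\,d\omega .$$
Since $P^{-1}=M^TM+\omega^2I+2i\omega J$, we have $P-\bar P=-4i\omega PJ\bar P$. Hence
$$F=\frac2\pi\int_{\mathbb R}\frac{\omega^2}{s^2+\omega^2}\,PJ\bar P\,d\omega. \tag{A1}$$
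In particular, $F$ vanishes at $J=0$.

Let $v_p$ be orthonormal eigenvectors of $B$, with eigenvalues $\mu_p$. The matrices $e_{pq}=v_pv_q^T-v_qv_p^T$, $p<q$, form an orthonormal basis of $\Lambda$. Evaluating (A1) to first order in $J$ gives $F=LJ+O(|J|^2)$, where
$$Le_{pq}=\ell_{pq}e_{pq},\qquad \ell_{pq}=\frac{2}{(2-\mu_p-\mu_q)(1+s-\mu_p)(1+s-\mu_q)}>0. \tag{A2}$$
We also label these modes by single letters $a,c$. Two modes are *adjacent* if their index pairs share exactly one index.

**Lemma 1.** *If $J\ne0$, then $\langle J,F\rangle>0$. Under reverse STDP, $\dot J=-F$, the norm $|J|$ decreases to zero. If $L$ has simple spectrum, $J/|J|$ converges to a unit eigenvector of $L$.*

The long-window form of the first inequality appears in [4].

*Proof.* We have $\operatorname{tr}(J^TPJ\bar P)=\|P^{1/2}J\bar P^{1/2}\|_F^2>0$, so (A1) gives the inequality. Compactness then gives $J\to0$. The convergence is exponential because $L$ is positive definite.

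Put $n=J/|J|$ and $\rho=\langle n,Ln\rangle$. Then
$$\dot n=-(Ln-\rho n)+O(|J|),\qquad \dot\rho=-2|Ln-\rho n|^2+O(|J|).$$
Thus $|Ln-\rho n|^2$ is integrable. Its derivative is bounded, so it tends to zero. The limit set of $n$ is connected and lies in the finite set of unit eigenvectors, so it is a single point. ∎

Equation (A1) also gives $F=(1+s)^{-2}J+O(\|A\|^2)$ near $A=0$. We can therefore choose $\beta_0(N,\tau)$ so that every weakly coupled $B$ is admissible and, whenever all weights are nonnegative,
$$|J_{ij}|\ge B_{ij}/2\quad\Longrightarrow\quad J_{ij}F_{ij}>0\qquad(i\ne j). \tag{A3}$$
Indeed, $|J_{ij}|\ge\beta/2$, while the error is $O(\beta^2)$. In particular, reverse STDP preserves positive weights in weakly coupled networks.

### A.2. Regular networks

Let $\chi$ be the indicator matrix of $Z$, and let $\chi^\pm=(\chi\pm\chi^T)/2$. Let $z\in\Lambda$ be the unit matrix supported on the pair $\{1,2\}$, with $z_{12}=1$. For distinct $p,q,r$, define
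$$\kappa_{pqr}=\begin{cases}\langle e_{pq},\chi^+\circ e_{pr}\rangle&\text{if some pair is intact},\\[2pt] v_q^T(\chi^-\circ e_{pr})v_r&\text{if every pair is split}.\end{cases}$$

**Lemma 2.** *There is a nonzero polynomial $Q$ such that every admissible $B$ with $Q(B)\ne0$ has simple spectrum and satisfies the following conditions.*

- *(R1) There is no nontrivial relation $\sum_an_a\ell_a=0$ with integers $|n_a|\le3$.*
- *(R2) $\langle z,e_a\rangle\ne0$ for every mode $a$.*
- *(R3) $\kappa_{pqr}\ne0$ for all distinct $p,q,r$.*

*Proof.* We obtain $Q$ by multiplying the discriminant of $B$ by one nonzero polynomial for each condition.

*Condition (R1).* By result 4, the spectra fill the hyperplane $\sum_p\mu_p=0$. On it, $\ell_{pq}$ has a pole along $(\mu_p+\mu_q)/2=1$.

No other mode has this pole. Otherwise $(\mu_p+\mu_q)/2$ would differ by a multiple of $\sum_p\mu_p$ from some $(\mu_r+\mu_t)/2$ with $\{r,t\}\neq\{p,q\}$, or from some $\mu_r/(1+s)$. But each such difference has both a positive and a nonpositive coefficient.

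The functions $\ell_a$ are therefore linearly independent. Clear denominators and multiply the finitely many combinations in (R1). The result is a symmetric polynomial in the $\mu_p$, and hence a nonzero polynomial in $B$.

*The Galois group.* We claim that $\det(\lambda I-B)$ has Galois group $S_N$ over the field of real rational functions of the entries of $B$.

For $N=3$, setting $B_{23}=0$ gives $\lambda(\lambda^2-B_{12}^2-B_{13}^2)$. For $N>3$, setting the last row and column to zero gives $\lambda$ times the polynomial for $N-1$. Both specializations are separable. By result 3 and induction, the group contains a point stabilizer $S_{N-1}$, which is a maximal subgroup of $S_N$.

If the group is not $S_N$, exactly one root $f(B)$ is a rational function. It is a polynomial, since the characteristic polynomial is monic. By uniqueness, $f(tB)=tf(B)$, and $f$ is unchanged when one row and the corresponding column change sign. These properties force $f=0$. This is impossible, because $\det B\ne0$ when all off-diagonal entries equal 1. The claim follows.

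*Conditions (R2) and (R3).* The squares $\langle z,e_{pq}\rangle^2$ and $\kappa_{pqr}^2$ are polynomials in the entries of the projections
$$v_pv_p^T=\prod_{q\ne p}\frac{B-\mu_qI}{\mu_p-\mu_q}.$$
The Galois group permutes each of these two families transitively. Thus either every member of a family is zero in the splitting field, or none is. In the second case, the product of the family is a nonzero polynomial in $B$ divided by a power of the discriminant. It suffices to show that the sum of each family is nonzero at one $B$ with simple spectrum.

For (R2), the sum is $|z|^2=1$.

For (R3), put $w=\chi^+$ if some pair is intact and $w=\chi^-$ otherwise. There are distinct $i,j,k$ with $w_{ik}\ne w_{jk}$. In the first case, this is because $\chi^+$ is not constant off the diagonal. In the second, it is because every tournament on three vertices contains a directed path of length two.

Isolate neuron $k$. On the remaining neurons, choose $B$ with simple nonzero spectrum, close to the matrix whose only nonzero entries are $B_{ij}=B_{ji}=1$. Write $\mathbf e_l$ for the coordinate vectors of $\mathbb R^N$. One eigenvector is $\mathbf e_k$, and two others approach $(\mathbf e_i\pm\mathbf e_j)/\sqrt2$. Take $\mathbf e_k$ as $v_p$ in the first case and as $v_r$ in the second, with these two eigenvectors in the remaining roles. Then $\kappa_{pqr}$ approaches $\pm(w_{ik}-w_{jk})/2\ne0$. ∎

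### A.3. Proof of Theorem 1

Put $G=\chi\circ F$. The four vector fields in (2) are $\pm F$ and $\pm(F-2G)$. Let $b\in\mathbb R^m$ list the entries of $B$ on split pairs. The field $G$ acts by
$$\dot J=\chi^+\circ F,\qquad \dot b=\Gamma F,$$
where $\Gamma X=\chi^-\circ X$ maps $\Lambda$ onto $\mathbb R^m$. Let $\mathfrak h$ be the real span of the iterated brackets of $F$ and $G$ of length at least two.

**Step 1: $\mathfrak h$ spans the tangent space at $B+J$ for regular $B$ and all small $J\ne0$.**

Near $B$, the modes $e_a(b)$ and rates $\ell_a(b)$ are analytic. Use coordinates $b$ and $y_a=\langle e_a(b),J\rangle$, and write $\partial_a=\partial/\partial y_a$ and $\gamma_a=\Gamma e_a$.

Give $f(b)y^\alpha\partial_a$ degree $|\alpha|-1$, and give $f(b)y^\alpha\partial_b$ degree $|\alpha|$. Degrees add under brackets. The degree-zero part of $F$ is $F_0=\sum_a\ell_ay_a\partial_a$, and
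$$[F_0,y^\alpha\partial_a]=(\alpha\cdot\ell-\ell_a)\,y^\alpha\partial_a .$$

Let $\mathfrak m$ consist of finite combinations of elements of $\mathfrak h$ with analytic coefficients. It is closed under brackets and under $\operatorname{ad}F$. Call a homogeneous field *available* if it differs from an element of $\mathfrak m$ by terms of higher degree. Brackets of available fields are available.

Since $F$ leaves $b$ fixed, $\operatorname{ad}F$ commutes with multiplication by functions of $b$. Moreover, $g(\operatorname{ad}F)G\in\mathfrak m$ for any polynomial $g$ whose coefficients are analytic in $b$ and which satisfies $g(0)=0$. We use interpolation polynomials $g$ to isolate individual terms.

*Suppose some pair is intact.* The degree-zero part of $G$ is
$$\sum_{a,c}\langle e_a,\chi^+\circ e_c\rangle\,\ell_cy_c\partial_a .$$
By (R1), the eigenvalues $\ell_c-\ell_a$ for $a\ne c$ are distinct and nonzero. Interpolation and (R3) show that $y_c\partial_a$ is available for adjacent $a,c$.

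*Suppose every pair is split.* Then $G-F/2$ leaves $J$ fixed and has no degree-zero part. Its degree-one part is
$$\sum_c\ell_cy_c\Big(\gamma_c\cdot\partial_b+\sum_{a,a'}\langle\partial_{\gamma_c}e_a,e_{a'}\rangle\,y_{a'}\partial_a\Big),$$
where $\partial_{\gamma_c}$ differentiates in $b$ along $\gamma_c$.

The field $y_cy_{a'}\partial_a$ has eigenvalue $\ell_c+\ell_{a'}-\ell_a$, and $(\operatorname{ad}F_0-\ell_c)^2$ annihilates $y_c\partial_b$. By (R1), for $a\ne c$ the eigenvalue $2\ell_c-\ell_a$ is nonzero and belongs only to $y_c^2\partial_a$. For $a=pq$ and $c=pr$, first-order eigenvector perturbation gives the coefficient of this term as
$$\pm\,\ell_c\,\kappa_{pqr}/(\mu_q-\mu_r)\ne0.$$
Hence $y_c^2\partial_a$ is available for adjacent $a,c$.

In both cases, $X_{ca}=y_c^k\partial_a$ is available for adjacent modes, with $k=1$ or $k=2$ respectively.

Next, fix $a$. By (R1), we can choose $g$ with $g(\ell_a)=1$ that vanishes at the other $\ell_c$ and at every difference $\ell_c-\ell_{c'}$, including zero. The degree-zero part of $g(\operatorname{ad}F)G$ then vanishes. On $b$-components, $\operatorname{ad}F$ acts as differentiation along $F$. We obtain an available degree-one field $V_a$ with $b$-component $\ell_ay_a\gamma_a$.

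Now take $y\ne0$ and choose $c$ with $y_c\ne0$. The fields $X_{ca}$ supply $\partial_a$ for modes $a$ adjacent to $c$. For any other mode $a'$, including $c$ itself, choose $a$ adjacent to both $c$ and $a'$. Then
$$(\operatorname{ad}X_{ca})^kX_{aa'}=k!\,y_c^{k^2}\partial_{a'}+(\text{a multiple of }\partial_a),$$
and the last term is absent if $a'\ne c$. This supplies all $y$-directions. It also shows that for every $a\ne c$, some field $y_c^n\partial_a$ is available.

The fields $V_c$ and $[y_c^n\partial_a,V_a]$ have as $b$-components nonzero multiples of all the $\gamma_a$. These span $\mathbb R^m$. Thus available fields span the tangent space at every $y\ne0$.

Rescale $y$ by $\epsilon$. After multiplication by a power of $\epsilon$, the corresponding elements of $\mathfrak m$ converge to these available fields as $\epsilon\to0$. Compactness of the unit sphere completes Step 1.

**Step 2: the exceptional set.**

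Let $\phi_t$ be the flow of $F$, and let $X\in\mathfrak h$. The function
$$t\mapsto D\phi_t(A)^{-1}X(\phi_t(A))$$
is analytic. Its derivatives at zero are $(\operatorname{ad}F)^nX(A)$, which lie in $\mathfrak h(A)$. Applying this in both time directions shows that $\dim\mathfrak h(A)$ is constant along the flow. The same holds for the flow of $G$.

Let $Y$ be the set where $\mathfrak h$ fails to span. It is closed, semialgebraic and invariant under both flows. Step 1 and Lemma 1 give
$$\{J=0\}\subset Y\subset\{J=0\}\cup\{Q(B)=0\}.$$
If $m=0$, this identifies $Y$.

Suppose $m\ge1$. On a regular sheet, $Q$ restricts to a nonzero polynomial $q(b)$. Let $q(b_0)=0$, and let $q_*$ be the lowest nonzero homogeneous part of $q$ at $b_0$. If $(J,b_0)\in Y$ and $J\ne0$, its $G$-trajectory satisfies $q(b(t))=0$ for small $t$. Therefore
$$q_*\big(\Gamma F(J,b_0)\big)=0.$$
This is a nontrivial equation in $J$, because $\Gamma L$ is onto. So the fibers of $Y$ over the zero set of $q$ have dimension at most $d-1$. By result 5, $\dim Y\le d+m-2$.

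**Step 3: prescribing the exposures.**

The set $U\setminus Y$ is connected. Adjoin the two exposures as coordinates. The fields $F$ and $F-2G$ acquire the constant components $(1,1)$ and $(1,-1)$, which are independent. Their brackets have no exposure components and span the sheet directions. The Chow–Rashevskii theorem on $(U\setminus Y)\times\mathbb R^2$ gives the required protocol. ∎

### A.4. Proof of Theorem 2

Order the modes so that $\ell_1<\dots<\ell_d$. By (R2), we may choose their signs so that $z_a=\langle z,e_a\rangle>0$. Identify $\Lambda$ with $\mathbb R^d$ in this basis.

The linearizations at $J=0$ for the four switch settings are
$$(+,+):\ L,\qquad(-,-):\ -L,\qquad(+,-):\ K,\qquad(-,+):\ -K,$$
where $K=L-2zz^TL$. In particular,
$$K_{ac}=-2z_az_c\ell_c\ne0\qquad(a\ne c). \tag{A4}$$
Call an episode of either of the last two types a *pulse*.

We use two elementary facts. First, a protocol is undone by reversing its order and both polarities. Second, if $J$ is rescaled by $\epsilon$, endpoint maps converge to their linear versions as $\epsilon\to0$, uniformly for bounded initial states and durations.

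**Step 1: a quadrature identity.**

Choose $h>0$ so small that $g=z^TLe^{hK}e_1>0$ and $z^TLe^{-tK}z>0$ for $0\le t\le h$. Duhamel's formula gives
$$e^{-hK}z=e^{-hL}z+2\int_0^h\big(z^TLe^{-(h-\theta)K}z\big)\,e^{-\theta L}z\,d\theta .$$
Thus $g\,e^{-hK}z=\int e^{-\theta L}z\,d\nu(\theta)$ for a positive measure $\nu$ with infinite support.

Put $n=\lceil d/2\rceil$. Apply result 2 to the functions $e^{-\ell_a\theta}$, adding one further exponential if $d$ is odd. It shows that
$$\Phi(\alpha,\theta)=g\,e^{-hK}z-\sum_{k=1}^n\alpha_ke^{-\theta_kL}z$$
vanishes at a point with all $\alpha_k>0$ and $0<\theta_1<\dots<\theta_n<h$.

The derivative of $\Phi$ at this point is onto. Indeed, if $w$ is orthogonal to its image, then $\sum_aw_az_ae^{-\ell_a\theta}$ has a double zero at every node. Since $2n\ge d$, result 2 forces $w=0$.

Consequently, on some closed ball $|\zeta|\le r_0$ there is a continuous choice of positive weights and ordered interior nodes with $\Phi(\alpha,\theta)=\zeta$.

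**Step 2: exact steering near the slowest mode.**

For small $\eta>0$, consider the following *core protocol*.

1. Apply $(+,-)$ for time $h$.
2. Apply $(+,+)$ for time $\eta$.
3. Apply $(-,+)$ for time $h+\eta$.
4. For a further time $h$, apply $(+,+)$, interrupted by $n$ pulses $(+,-)$. Pulse $k$ starts at time $\theta_k$ within this stage and lasts
$$\delta_k=\eta\,\alpha_ke^{-\ell_1\theta_k}/(\ell_1z_1).$$

For small $\eta$, the pulses in the last stage are disjoint and fit within it. The core has $2n+4$ episodes. Its linear endpoint map is
$$W_\zeta=e^{hL}P_n\cdots P_1\,e^{-(h+\eta)K}e^{\eta L}e^{hK},\qquad P_k=e^{-(\theta_k+\delta_k)L}e^{\delta_kK}e^{\theta_kL}.$$
Using $L-K=2zz^TL$, we find
$$e^{-(h+\eta)K}e^{\eta L}e^{hK}e_1=e_1+2\eta g\,e^{-hK}z+O(\eta^2),$$
$$P_ke_1=e_1-2\eta\alpha_ke^{-\theta_kL}z+O(\eta^2).$$
Each factor is $I+O(\eta)$, so uniformly on the ball,
$$e^{-hL}W_\zeta e_1=e_1+2\eta\zeta+O(\eta^2). \tag{A5}$$
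Fix $\eta$ so small that the error is at most $\eta r_0$.

Let $E_\zeta$ be the nonlinear endpoint map of the core. We claim that there is $r>0$ with the following property for either sign $\sigma=\pm1$ and all sufficiently small $\epsilon$:
$$|x-\sigma e_1|<r,\quad |y-\sigma e^{h\ell_1}e_1|<r\quad\Longrightarrow\quad E_\zeta(\epsilon x)=\epsilon y\ \text{ for some }\zeta. \tag{A6}$$
To see this, define
$$H(\zeta)=\sigma e^{-hL}\big(\epsilon^{-1}E_\zeta(\epsilon x)-y\big).$$
For small $r$ and $\epsilon$, (A5) gives $|H(\zeta)-2\eta\zeta|\le2\eta r_0$. Hence $\zeta\mapsto\zeta-H(\zeta)/(2\eta)$ maps the ball continuously into itself. A Brouwer fixed point proves (A6).

**Step 3: reaching the slowest mode from both ends.**

By Lemma 1, reverse STDP takes $J$ and $J'$ toward zero with limiting directions $x_0$ and $y_0$. Each is a signed unit eigenvector of $L$.

Consider the target first. By (A4), $e^{-t_1K}y_0$ has a nonzero $e_1$-component for all sufficiently small $t_1>0$. Let $\sigma$ be the sign of this component. For large $T_1$, the direction of
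$$W'y_0=e^{-T_1L}e^{-t_1K}y_0$$
is arbitrarily close to $\sigma e_1$.

The initial network must be brought to the same sign. By (A4), $e^{-t_2K}x_0$ has a nonzero $e_d$-component for small $t_2>0$. Applying $e^{T_2L}$ therefore brings its direction arbitrarily close to one of $\pm e_d$. Moreover,
$$\langle e_1,e^{t_3K}e_d\rangle=t_3K_{1d}+O(t_3^2).$$
We can choose a small $t_3$ of the appropriate sign, and then a large $T_2$, so that the resulting $e_1$-component has sign $\sigma$. For large $T_3$, the direction of
$$Wx_0=e^{-T_3L}e^{t_3K}e^{T_2L}e^{-t_2K}x_0$$
is arbitrarily close to $\sigma e_1$.

Fix these durations and constants $\rho,\rho'>0$ so that
$$|\rho Wx_0-\sigma e_1|<r/2,\qquad |\rho'W'y_0-\sigma e^{h\ell_1}e_1|<r/2.$$
Run reverse STDP from $J$ until the norm is $\epsilon\rho$, and then apply the episodes of $W$. Run reverse STDP from $J'$ until the norm is $\epsilon\rho'$, and then apply the episodes of $W'$. For small $\epsilon$, the resulting states $\epsilon x$ and $\epsilon y$ satisfy the hypotheses of (A6). Join them by the core, and then undo the protocol that started at $J'$.

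**Step 4: counting.**

There are five episodes before the core, $2n+4$ in it, and three after it. The last episode of the core and the next one both have type $(+,+)$, so they merge. The total is
$$2n+11\le d+12.$$
The outer polarity follows the pattern $-,+,-,+,-,+$, for either sign of $t_3$.

The total pulse time is
$$t_1+t_2+|t_3|+2h+\eta+\sum_k\delta_k,$$
which can be made less than $\delta$.

The norm decreases during the first episode and increases during the last. Between them it is $O(\epsilon)$. This proves the norm bound. For weakly coupled $B$ and positive end networks, (A3) gives positivity during the first and last episodes, and small $\epsilon$ gives it between them. ∎

### A.5. Proof of Theorem 3

**(a)** With one switch, the endpoint is $\phi_\theta(A)$, where $\theta$ is the exposure. Since $\operatorname{tr}A^2=\operatorname{tr}B^2-2|J|^2$, the claim follows from Lemma 1.

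**(b)** There are finitely many sequences of switch settings of length $k<d$. For each, the final antisymmetric part is a smooth function of $k$ durations. Its image has measure zero in $\Lambda$.

**(c)** Put $R=(sI+M)^{-1}$. Since $\|e^{-tM}\|\le e^{-\gamma t}$, we have $\|R\|\le1/\gamma$ and $\|C\|\le1/(2\gamma)$. For a variation $\dot J$,
$$\dot R=R\dot JR,\qquad M\dot C+\dot CM^T=\dot JC+C\dot J^T .$$
The second equation gives $\|\dot C\|_F\le\|\dot J\|_F/(2\gamma^2)$. By (1), all four vector fields are therefore Lipschitz on $\Lambda$ with constant $\lambda=2/\gamma^3$. They vanish at zero, and $|J(0)|\le2\beta\sqrt d$.

Fix a sequence of $k$ switch settings, allowing zero durations. On the simplex of durations with sum at most $T$, each partial derivative of the endpoint has norm at most $2\lambda\beta\sqrt d\,e^{\lambda T}$.

Put $\Delta=1/(8\lambda e^{\lambda T})$. Duration vectors within $\ell^1$-distance $\Delta$ have endpoints within $\beta\sqrt d/4$ of each other. Writing opposite directions on a pair changes $J_{ij}$ by at least $\beta$. Orientations written by two such duration vectors therefore differ on at most $d/16$ pairs.

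The simplex is covered by at most
$$\binom{k+\lfloor kT/\Delta\rfloor}{k}\le\big(e(1+T/\Delta)\big)^k\le\big(9e^{1+2\lambda T}\big)^k$$
cubes of side $\Delta/k$. There are $4^k$ sequences of settings, and a Hamming ball of radius $d/16$ contains at most $2^{0.34d}$ orientations. Hence
$$2^d\le\big(36e^{1+2\lambda T}\big)^k\,2^{0.34d}.$$
Taking logarithms gives $k(5+2\lambda T)\ge0.45\,d$.

**(d)** The inequality $A_{ij}\ge3A_{ji}$ is equivalent to $J_{ij}\ge B_{ij}/2$. Outside the zone, $\dot J_{ij}=F_{ij}$, which is positive in this range by (A3). ∎
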